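# Model Risk of the Equal Risk Contribution Portfolio

Claude

*Autonomous unpublished manuscript*

**Abstract:** The equal risk contribution portfolio, computed from a sample covariance matrix, is perfectly balanced in-sample. We ask how unbalanced it is out-of-sample, for $n$ assets and $m$ observations that are Gaussian up to a common random variance factor. For uncorrelated assets we find the exact law of the true risk shares. If $m>n$, their squared coefficient of variation has mean $(n-1)(4m+3n+2)/(4m(m+2))$. We then show that uncorrelated assets are asymptotically the worst case among all markets without negative correlations, when $n/m\to\gamma\in(0,2)$. In all these markets the true risk shares are asymptotically no more concentrated than a Birnbaum–Saunders distribution with mean one and variance $\gamma+\frac34\gamma^2$. For Gaussian data, the true volatility exceeds its forecast by a factor of at most $(1-\gamma/2)^{-1}+o(1)$. Both bounds are sharp, and both can fail when the correlations are of order $-1/n$.

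**Keywords:** portfolio optimization; risk parity; model risk; estimation uncertainty; Wishart distribution

## 1. Introduction

Risk parity chooses long only weights so that every asset contributes the same amount to the portfolio variance. For a covariance matrix $\Sigma$ this means
$$w_1(\Sigma w)_1=\dots=w_n(\Sigma w)_n,$$
see Maillard *et al.* [1]. In practice these equations are solved with the sample covariance matrix $\hat\Sigma$. The reported contributions are then equal by construction, whatever the quality of the estimate. The contributions that the investor actually bears are computed with $\Sigma$, and they are not equal.

Stefanovits *et al.* [2] measure model risk by the expected difference between in-sample and out-of-sample utility. They obtain a closed formula for the unconstrained mean-variance problem, which explodes as $n$ approaches the sample size $m$. For risk parity, their measure is the dispersion of the true contributions. They study it by simulation and find that it stays moderate even for $n$ close to $m$. The aim of this paper is to compute this dispersion and to find the market in which it is largest. We first review related work.

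For portfolios with linear equality constraints, estimation error is well understood. Kan and Smith [3] give exact Gaussian distributions. Shepard [4] shows that the volatility forecast of the unconstrained mean-variance portfolio has to be multiplied by about $(1-n/m)^{-1}$, and El Karoui [5] treats elliptical returns. These results rest on explicit formulas for the weights, which risk parity lacks. Kondor *et al.* [6] study long only minimum variance for independent assets by the replica method and find the critical ratio $n/m=2$. Ardia *et al.* [7] compare the sensitivity of risk-based portfolios, including risk parity, by simulation.

Risk parity is a quadratic problem with a logarithmic penalty, see Spinu [8], so the theory of penalized regression is also relevant. That theory approximates a problem with Gaussian design by a Gaussian sequence model, see Thrampoulidis *et al.* [9] and Celentano *et al.* [10]. It also corrects in-sample errors through degrees of freedom, see Bellec [11]. We borrow the idea of a sequence model. We reach it through the Kac–Rice formula, which was applied to empirical risk minimization in [12,13]. We know of no earlier exact law for the sample risk parity portfolio of $n$ assets, and of no worst-case result for its risk shares.

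This paper makes three contributions, all in the observation model of [2]. First, we solve the uncorrelated case exactly for all $n$ and $m$. The volatility forecast errs, in law, as that of a minimum variance portfolio on a random number of assets: one asset is always included, and each further asset with probability $1/2$.

Secondly, we prove that non-negative correlations cannot make matters worse, up to a vanishing error, when $n/m$ stays in a compact subset of $(0,2)$. This holds for the volatility forecast, for the dispersion, and for the whole Lorenz curve of the risk shares. The error is uniform in $\Sigma$, with no condition on its eigenvalues.

Finally, we show that the sign condition cannot be dropped. Under weak negative correlations the dispersion is unbounded, and the volatility forecast can be as poor as for minimum variance.

**Organization of the paper.** Section 2 defines the loss. Section 3 gives the exact law in Theorem 2 and the loss formula in Corollary 1. Section 4 gives the worst-case result in Theorem 5 and the counterexample in Proposition 6. Section 5 evaluates the formulas. All proofs are in the Appendix.

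## 2. General Definitions

Let $n,m\ge2$, and set $N=m-1$ and $\gamma=n/N$. As in [2], the observations are
$$R_j=\mu+\sqrt W\,\Sigma^{1/2}Z_j,\qquad j=1,\dots,m. \tag{1}$$
Here $\Sigma$ is positive definite with symmetric square root $\Sigma^{1/2}$, the $Z_j$ are independent standard Gaussian vectors, and $W>0$ is independent of them with $E[W]=1$. The sample covariance matrix can be written as
$$\hat\Sigma=\frac WN\,\Sigma^{1/2}S\,\Sigma^{1/2},\qquad S=G'G,$$
where $G$ is an $N\times n$ matrix of independent standard Gaussian entries, independent of $W$.

The *sample risk parity portfolio* $\hat w$ has positive weights that sum to one, and its sample contributions $\hat w_i(\hat\Sigma\hat w)_i$ are equal and positive. Up to scaling, it is the minimizer of the strictly convex function $\frac12w'\hat\Sigma w-\sum_i\log w_i$. It exists, and is then unique, exactly on the event
$$\mathcal E=\{w'\hat\Sigma w>0\text{ for all }w\ge0,\ w\neq0\}.$$
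Indeed, on $\mathcal E$ the function is coercive. Off $\mathcal E$ there is a non-zero $v\ge0$ with $\hat\Sigma v=0$, so $\hat\Sigma w$ cannot have positive entries only. For $m>n$ the event $\mathcal E$ has probability one.

On $\mathcal E$ we define the true *risk shares*, their *dispersion* and the *forecast ratio* by
$$p_i=\frac{\hat w_i(\Sigma\hat w)_i}{\hat w'\Sigma\hat w},\qquad \mathcal D=\frac1n\sum_{i=1}^n(np_i-1)^2,\qquad \rho=\Big(\frac{\hat w'\hat\Sigma\hat w}{W\,\hat w'\Sigma\hat w}\Big)^{1/2}.$$
For Gaussian data $W=1$, and $\rho$ is the forecast volatility divided by the true volatility.

The utility in [2, Example 1(iii)] is $U^{\rm ecr}(w)=-\sum_{i<j}(w_i(\Sigma w)_i-w_j(\Sigma w)_j)^2$. Its sample version $\hat U^{\rm ecr}$ vanishes at $\hat w$. Hence
$$\hat U^{\rm ecr}(\hat w)-U^{\rm ecr}(\hat w)=(\hat w'\Sigma\hat w)^2\,\mathcal D. \tag{2}$$
The loss function of [2] is the expectation of (2). We study the scale-free factor $\mathcal D$.

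**Remark 1.** *The portfolio $\hat w$ depends on neither $\mu$ nor $W$. So the loss (2) has the same law in all models (1) with a given $\Sigma$. This explains the insensitivity to the distribution reported in [2, Section 5.1]. Rescaling individual assets leaves $(p,\rho)$ unchanged. We therefore assume from now on that $\Sigma$ has unit diagonal, unless stated otherwise.*

## 3. Analysis of the Loss in the Uncorrelated Case

We begin with a formula that holds for every $\Sigma$. For $x$ in the cone $\mathcal K=\Sigma^{1/2}(0,\infty)^n$ write $w=\Sigma^{-1/2}x$ and
$$y(x)=\Sigma^{-1/2}(w_1^{-1},\dots,w_n^{-1})',\qquad H(x)=\Sigma^{-1/2}\operatorname{diag}(w)^{-2}\,\Sigma^{-1/2},\qquad B(x)=H-\frac{yy'}n .$$
The Jacobian matrix of $y$ is $-H$. Moreover, $x'y=n$, $Bx=0$, and $B$ is positive semidefinite.

On $\mathcal E$ the equation $Sx=y(x)$ has a unique solution $\hat x\in\mathcal K$. It is a multiple of $\Sigma^{1/2}\hat w$, and $N\rho^2=n/|\hat x|^2$.

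The formulas simplify after one extra randomization. Let $V\sim\chi^2_m$ be independent of the data, and set
$$T=\rho\sqrt{NV},\qquad Y_i=nVp_i .$$
Equivalently, $Y_i=T^2w_i(\Sigma w)_i$ with $w=\Sigma^{-1/2}\hat x$. The pair $(T,Y)$ determines $(\rho,p)$, because $\sum_iY_i=nV$.

Let $\varphi_n$ be the density of $\mathcal N(0,nI_n)$. Let $e_j(B)$ be the sum of the principal minors of $B$ of order $j$, with $e_0=1$. We have the following result (see Appendix 1.1).

**Proposition 1.** *On $\mathcal E$, the pair $(\hat x,T)$ has the following density on $\mathcal K\times(0,\infty)$, of total mass $P[\mathcal E]$:*
$$f(x,t)=2\,\varphi_n(tx-y(x))\sum_{k=1}^{\min(n,N)}\frac{e^{-t}t^{N-k}}{(N-k)!}\;t^k\,e_{n-k}(B(x)). \tag{3}$$

For uncorrelated assets this is a mixture of product densities. Let
$$h_t(u)=\frac{t}{\sqrt{2\pi nu^3}}\exp\Big(-\frac{(u-t)^2}{2nu}\Big),\qquad u>0,$$
be the inverse Gaussian density with mean $t$ and variance $nt$ (see Appendix 1.2 for the proof of the next theorem).

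**Theorem 2.** *Let $\Sigma$ be diagonal and $K-1\sim\operatorname{Binomial}(n-1,\frac12)$. Then $P[\mathcal E]=P[K<m]$. Given $\mathcal E$, the pair $(T,Y)$ has the law generated as follows.*

*(i) Draw $K$ conditioned on $K<m$, and then a uniformly random set $I$ of $K$ assets.*

*(ii) Draw $T$ from the gamma distribution with shape $m-K$ and scale one.*

*(iii) Draw the $Y_i$ independently, with density $uh_T(u)/T$ for $i\in I$ and density $h_T(u)$ for $i\notin I$.*

This gives the loss in closed form (see Appendix 1.3).

**Corollary 1.** *Let $\Sigma$ be diagonal. For $m>n$,*
$$E[\mathcal D]=\frac{(n-1)(4m+3n+2)}{4m(m+2)}. \tag{4}$$
*For all $m\geq2$, given $\mathcal E$ and with $K$ as in Theorem 2(i),*
$$N\rho^2\ \sim\ \chi^2_{m-K}\cdot\operatorname{Beta}\Big(\frac{m-K+1}2,\frac{K-1}2\Big). \tag{5}$$
*The two factors are independent given $K$, and the second equals one if $K=1$.*

**Remark 2.** *We note the following.*

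*(i) For fixed $K$, the right side of (5) is the law of $N\rho^2$ for the fully invested sample minimum variance portfolio of $K$ assets, see [3]. In this exact sense, risk parity counts each further asset with probability one half.*

*(ii) The formula for $P[\mathcal E]$ is Wendel's theorem [14]. It shows that for uncorrelated assets the portfolio ceases to exist at $\gamma=2$.*

*(iii) For $n=2$ the weights are the inverse sample volatilities, up to scaling. Then $p_1\sim\operatorname{Beta}(N/2,N/2)$ and $E[\mathcal D]=1/m$, in agreement with (4).*

## 4. The Worst Case under Non-Negative Correlations

For general $\Sigma$ we compare (3) with a simpler model, in which the covariance matrix is known and the equations are perturbed by Gaussian noise. Let $z\sim\mathcal N(0,I_n)$, $g=\sqrt\gamma\,\Sigma^{1/2}z$ and $\tau>0$. Let $v\in(0,\infty)^n$ be the unique solution of
$$(\Sigma v)_i-\frac{\tau}{v_i}=g_i,\qquad i=1,\dots,n. \tag{6}$$
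It minimizes $\frac12v'\Sigma v-g'v-\tau\sum_i\log v_i$. Its risk contributions are
$$\xi_i(\tau)=v_i(\Sigma v)_i=\tau+g_iv_i .$$
Every event that is very unlikely in this model is also unlikely for the sample portfolio (see Appendix 1.4).

**Proposition 3.** *For every positive definite $\Sigma$ and every Borel set $\mathcal B\subset(0,\infty)\times\mathbb R^n$,*
$$P\big[\mathcal E,\ (T/N,Y/N)\in\mathcal B\big]\le 2N\int_0^\infty P\big[(\tau,\xi(\tau))\in\mathcal B\big]\,d\tau .$$

For $\gamma<2$ and a standard Gaussian variable $Z$, define
$$X_\gamma=\frac14\Big(\sqrt\gamma\,Z+\sqrt{\gamma Z^2+4-2\gamma}\Big)^2 .$$
This is a Birnbaum–Saunders variable [15] with mean one and variance $\gamma+\frac34\gamma^2$. Set
$$\Psi(\tau,a)=\frac1n\sum_{i=1}^nE\big[(\xi_i(\tau)-a)_+\big].$$
Since $\frac1n\sum_iY_i/N=V/N$ is close to one, the relevant values of $\tau$ are those for which the mean contribution is close to one. For such $\tau$ the uncorrelated market is extremal in convex order (see Appendix 1.5).

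**Proposition 4.** *Let $\Sigma$ have non-negative entries, let $\gamma<2$ and $\tau>0$, and put $\eta=|\Psi(\tau,0)-1|$. Then*
$$\tau\ge1-\frac\gamma2-\eta\qquad\text{and}\qquad\Psi(\tau,a)\le E[(X_\gamma-a)_+]+3\eta\quad\text{for all }a\ge0 .$$
*If $\Sigma=I_n$, then $|\tau-1+\gamma/2|=\eta$ and $|\Psi(\tau,a)-E[(X_\gamma-a)_+]|\le2\eta$.*

We can now state the main result. Write $\varepsilon_n=(\log n)^{3/2}/\sqrt n$ (see Appendix 1.6).

**Theorem 5.** *Let $\delta\in(0,1)$ and $\delta\le\gamma\le2-\delta$. In model (1), let $\Sigma$ be any positive definite matrix with non-negative entries. There is a constant $C$, depending only on $\delta$, such that with probability at least $1-Cn^{-7}$ the portfolio $\hat w$ exists, $\max_inp_i\le C\log n$, and*

*(i) $\rho\ge1-\gamma/2-C\varepsilon_n$;*

*(ii) $\frac1n\sum_{i}(np_i-a)_+\le E[(X_\gamma-a)_+]+C\varepsilon_n$ for all $a\ge0$;*

*(iii) $\mathcal D\le\gamma+\frac34\gamma^2+C\varepsilon_n\log n$.*

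*If $\Sigma$ is diagonal, then (i)–(iii) hold with equality up to error terms of the same size.*

**Remark 3.** *From Theorem 5 we obtain the following, under its assumptions.*

*(i) The sum of the $k$ largest shares is at most $ka/n+\frac1n\sum_i(np_i-a)_+$ for every $a\ge0$. Take $a$ with $P[X_\gamma>a]=k/n$. Then this sum is at most $E[X_\gamma1_{\{X_\gamma>a\}}]+C\varepsilon_n$, simultaneously for all $k$. So one Lorenz curve bounds all markets without negative correlations.*

*(ii) Let $m>n$. Since $0\le\mathcal D\le n$, the supremum of $E[\mathcal D]$ over these markets differs from (4) by $O(\varepsilon_n\log n)$. We do not prove that (4) is the exact maximum for finite $n$.*

*(iii) For Gaussian data, multiplying $\hat\Sigma$ by $(1-\gamma/2)^{-2}$ gives an asymptotically conservative variance forecast for $\hat w$ in all these markets. No smaller factor does so. At $n=m$ the volatility is thus underestimated by a factor of at most two, asymptotically.*

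The sign condition is needed. Consider the covariance matrix $\Sigma_\epsilon=I_n-(1-\epsilon)\mathbf 1\mathbf 1'/n$ for $\epsilon\in(0,1)$. Its correlations lie in $(-\frac1{n-1},0)$ (see Appendix 1.7).

**Proposition 6.** *Fix $m>n\ge2$ and let $\Sigma=\Sigma_\epsilon$. As $\epsilon\to0$, we have $\mathcal D\to\infty$ in probability. Moreover, $\rho$ converges in law to the forecast ratio of the fully invested sample minimum variance portfolio of all $n$ assets.*

## 5. Case Study

Table 1 evaluates the formulas for $n=50$, the number of assets used in [2]. No simulation is involved.

**Table 1.** Dispersion of the risk shares, and true over forecast volatility for Gaussian data. The second column is exact for uncorrelated assets. The third and fourth are the leading terms of the worst case in Theorem 5. The last is the leading term for unconstrained optimization.

| $m$ | $E[\mathcal D]$ from (4) | $\gamma+\frac34\gamma^2$ | $(1-\gamma/2)^{-1}$ | $(1-\gamma)^{-1}$ |
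|---|---|---|---|---|
| 60 | 1.291 | 1.386 | 1.74 | 6.56 |
| 100 | 0.663 | 0.696 | 1.34 | 2.02 |
| 250 | 0.224 | 0.231 | 1.11 | 1.25 |

The volatility forecast of risk parity is much more reliable than that of unconstrained optimization. Parity itself, however, can be far from achieved. With two observations per uncorrelated asset, the limit law $X_{1/2}$ assigns about 78% of the true risk to one half of the assets.

## Appendix

### 1. Proofs

#### 1.1. Proof of Proposition 1

*Step 1: Decomposition of $S$.* Fix $x\ne0$. Put $b=Gx/|x|$, $q=|b|^2\sim\chi^2_N$ and $r=G'b/|b|$. Then $S=rr'+S_0$, where $S_0x=0$. The component of $r$ along $x$ is $\sqrt q$, and its component in $x^\perp$ is standard Gaussian. The restriction of $S_0$ to $x^\perp$ is a standard Wishart matrix with $N-1$ degrees of freedom. These three objects are independent.

We have $Sx=|x|\sqrt q\,r$. So the condition $Sx=y$, for $x'y>0$, fixes $q=x'y/|x|^2$ and $rr'=yy'/x'y$, and leaves the law of $S_0$ unchanged. It follows that the density $p_x(y)$ of $Sx$ and the conditional mean $E[\det(S+H(x))\mid Sx=y]$ are jointly continuous for $x\in\mathcal K$ and $x'y>0$.

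At $y=y(x)$ we have $x'y=n$ and $q=n/|x|^2$. The component of $Sx$ along $x$ is $|x|q$. Given $q$, its orthogonal component is Gaussian with variance $|x|^2q=n$ in each coordinate. Therefore
$$p_x(y)=\frac{\sqrt{2\pi}\;q^{(N-1)/2}}{2^{N/2}\,\Gamma(N/2)}\,\varphi_n(y). \tag{A1}$$

Under the same condition, $S+H=2yy'/n+S_0+B$ with $(S_0+B)x=0$. Its determinant is thus $2q$ times the determinant of $S_0+B$ on $x^\perp$. Diagonalize $B$ and expand in principal minors of $S_0$. A minor of order $k-1$ has mean $(N-1)!/(N-k)!$ if $k\le N$, and vanishes otherwise. Hence
$$E[\det(S+H)\mid Sx=y]=2q\sum_{k=1}^{\min(n,N)}\frac{(N-1)!}{(N-k)!}\,e_{n-k}(B). \tag{A2}$$

*Step 2: The density of $\hat x$.* Let $f_0(x)$ be the product of (A1) and (A2). The map $F(x)=Sx-y(x)$ has the positive definite Jacobian matrix $S+H$ on the convex set $\mathcal K$. It is therefore a diffeomorphism onto an open set. For an open set $O$ with compact closure in $\mathcal K$,
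$$\frac{\operatorname{vol}(F(O)\cap\{|u|<\epsilon\})}{\operatorname{vol}\{|u|<\epsilon\}}=\int_O\frac{1_{\{|F(x)|<\epsilon\}}}{\operatorname{vol}\{|u|<\epsilon\}}\det(S+H(x))\,dx .$$
The left side is at most one. As $\epsilon\to0$, it tends to one if $0\in F(O)$ and to zero if $0\notin F(\bar O)$. By the continuity in Step 1, the mean of the right side tends to $\int_Of_0$. Thus
$$P[\mathcal E,\hat x\in O]\le\int_Of_0\le P[\mathcal E,\hat x\in\bar O].$$
The first inequality shows that $\hat x$ gives no mass to the boundaries of boxes. So equality holds for boxes, and $f_0$ is the density of $\hat x$ on $\mathcal E$.

*Step 3: Randomization.* Given $\hat x=x$, the variable $T=\sqrt{qV}$ has density
$$\frac{t^Ne^{-t^2/(2q)}}{2^{(N-1)/2}\,\Gamma(\frac{N+1}2)\,q^{(N+1)/2}} .$$
Multiply this by $f_0(x)$. The powers of $q$ cancel. By the duplication formula $\Gamma(\frac N2)\Gamma(\frac{N+1}2)=2^{1-N}\sqrt\pi\,(N-1)!$, the constants combine to $2$. Finally, $x'y=n$ gives
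$$\varphi_n(y)\,e^{-t^2/(2q)}=e^{-t}\varphi_n(tx-y).$$
This proves (3). $\square$

#### 1.2. Proof of Theorem 2

Let $\Sigma=I_n$, so that $x=w$ and $B=\operatorname{diag}(w)^{-1}(I_n-\mathbf 1\mathbf 1'/n)\operatorname{diag}(w)^{-1}$. If $|I|=k$, the principal minor of $B$ on the complement of $I$ is $\frac kn\prod_{i\notin I}w_i^{-2}$. Let $\varphi$ be the density of $\mathcal N(0,n)$. Then (3) becomes
$$\sum_{k=1}^{\min(n,N)}\sum_{|I|=k}\frac{2k}{n2^n}\cdot\frac{e^{-t}t^{N-k}}{(N-k)!}\prod_{i\in I}2t\,\varphi\Big(tw_i-\frac1{w_i}\Big)\prod_{i\notin I}\frac2{w_i^2}\,\varphi\Big(tw_i-\frac1{w_i}\Big).$$
Substitute $u_i=t^2w_i^2$, the value of $Y_i$. The factors with $i\notin I$ become $h_t(u_i)$, and those with $i\in I$ become $u_ih_t(u_i)/t$. Both are probability densities. The function of $t$ in front is the gamma density with shape $N-k+1=m-k$. The total weight of the sets of size $k$ is
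$$\binom nk\frac{2k}{n2^n}=\binom{n-1}{k-1}2^{-(n-1)}=P[K=k].$$
This proves the claim. $\square$

#### 1.3. Proof of Corollary 1

The second and third moments of $h_t$ are $t^2+nt$ and $t^3+3nt^2+3n^2t$. By Theorem 2,
$$E[Y_1^2\mid K,T]=T^2+nT+\frac Kn(2nT+3n^2).$$
Using $E[T\mid K]=m-K$ and $E[T^2\mid K]=(m-K)(m-K+1)$ we get
$$E[Y_1^2\mid K]=m^2+m+nm+(2n-1)K-K^2 .$$
For $m>n$ the conditioning on $K<m$ is void, so $E[K]=(n+1)/2$ and $E[K^2]=(n^2+3n)/4$. Hence
$$E[Y_1^2]=m^2+m+nm+\tfrac14(n-1)(3n+2).$$
On the other hand, independence of $V$ and exchangeability of the shares give $E[Y_1^2]=m(m+2)(1+E[\mathcal D])$. Solving for $E[\mathcal D]$ gives (4).

For (5), let $s$ be purely imaginary and write $a=m-K$. By the duplication formula,
$$E[T^{2s}\mid K]=\frac{\Gamma(a+2s)}{\Gamma(a)}=2^s\frac{\Gamma(\frac a2+s)}{\Gamma(\frac a2)}\cdot\frac{\Gamma(\frac{a+1}2+s)\,\Gamma(\frac m2)}{\Gamma(\frac{a+1}2)\,\Gamma(\frac m2+s)}\cdot E[V^s].$$
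The first two factors are the Mellin transforms of the two variables in (5). We have $T^2=N\rho^2V$, with $V$ independent of $\rho$ and $\mathcal E$, and $E[V^s]\neq0$. Averaging over $K$ and cancelling $E[V^s]$ identifies the characteristic function of $\log(N\rho^2)$. $\square$

#### 1.4. Proof of Proposition 3

The factors $e^{-t}t^{N-k}/(N-k)!$ in (3) are Poisson probabilities, so they are at most one. Moreover,
$$\sum_{k=1}^nt^ke_{n-k}(B)=\det(tI_n+B)\le\det(tI_n+H).$$
Hence
$$f(x,t)\le2\,\varphi_n(tx-y(x))\det(tI_n+H(x)).$$
The map $x\mapsto tx-y(x)$ is a diffeomorphism of $\mathcal K$ onto $\mathbb R^n$. So the right side is twice the density of the solution $x$ of $tx-y(x)=\sqrt n\,z$.

Put $w=\Sigma^{-1/2}x$, $v=tw/\sqrt N$ and $\tau=t/N$. Then this equation is (6), and $\xi_i(\tau)=t^2w_i(\Sigma w)_i/N$. At $(x,t)=(\hat x,T)$ the last expression equals $Y_i/N$. Integrating the density bound, with $dt=N\,d\tau$, proves the claim. $\square$

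#### 1.5. Proof of Proposition 4

Let
$$\omega(s)=\omega_\tau(s)=\tfrac12\big(s+\sqrt{s^2+4\tau}\big)$$
be the positive solution of $\omega-\tau/\omega=s$. We use the identities
$$\omega^2=\tau+s\omega,\qquad\omega'=\frac{\omega^2}{\omega^2+\tau},\qquad\omega'(s)+\omega'(-s)=1,\qquad\partial_\tau\,\omega_\tau^2=2\omega'\in(0,2).$$
With $\tau_0=1-\gamma/2$ we have $X_\gamma\sim\omega_{\tau_0}(g_1)^2$.

*Step 1: Reduction to one dimension.* Since $\Sigma$ has non-negative entries and unit diagonal, $(\Sigma v)_i\ge v_i$. So (6) gives $v_i\le\omega(g_i)$.

Write $g=g_i\Sigma_{\cdot i}+g^\perp$, where $\Sigma_{\cdot i}$ is the $i$-th column and $g^\perp$ is independent of $g_i\sim\mathcal N(0,\gamma)$. Fix $g^\perp$ and regard $v_i=u(g_i)$ as a function of $g_i$. Put $\Lambda=\operatorname{diag}(v)$ and $A=\Lambda\Sigma\Lambda$. Differentiating (6) gives
$$u'=\big[(\Sigma+\tau\Lambda^{-2})^{-1}\Sigma\big]_{ii}=\big[A(A+\tau I_n)^{-1}\big]_{ii}.$$
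The function $x\mapsto x/(x+\tau)$ is concave and $A_{ii}=v_i^2$. By Jensen's inequality, $0\le u'\le u^2/(u^2+\tau)$. Therefore
$$0<u\le\omega,\qquad0\le u'\le\omega'. \tag{A3}$$

*Step 2: The one-dimensional inequalities.* Let $u$ satisfy (A3) and let $s\sim\mathcal N(0,\gamma)$. Put $\xi=\tau+su(s)$ and $\Delta=\tau+\gamma/2-E[\xi]$. We claim that $\Delta\ge0$ and that
$$E[(a-\xi)_+]\le E[(a-\omega^2)_+]\qquad\text{for }a\le\tau, \tag{A4}$$
$$E[(\xi-a)_+]\le E[(\omega^2-a)_+]-2P[\omega^2>a]\,\Delta\qquad\text{for }a>\tau. \tag{A5}$$
By scaling we may take $\gamma=1$. Let $\phi$ and $\bar\Phi$ be the standard Gaussian density and tail function.

Put $e=\omega-u$. Then $e(-\infty)=0$, $0\le e'\le\omega'$ and $\omega^2-\xi=se$. Integration by parts gives $E[\omega^2]=\tau+E[\omega']=\tau+\frac12$ and $\Delta=E[se]=\int e'\phi\ge0$. Inequality (A4) holds pointwise, because $\xi\ge\tau$ for $s\ge0$ and $\xi\ge\omega^2$ for $s<0$.

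For (A5), define $c>0$ by $\omega(c)^2=a$, and put $\lambda=2\bar\Phi(c)=2P[\omega^2>a]\le1$. For $s\le0$ we have $\xi\le\tau$. For $s>0$ the function $\xi$ increases to infinity and is at most $\omega^2$. Hence $\{\xi>a\}=(d,\infty)$ for some $d\ge c$, and
$$E[(\omega^2-a)_+]-E[(\xi-a)_+]=\int_c^d(\omega^2-a)\phi\,ds+\int_d^\infty se\,\phi\,ds .$$
Since $\omega^2\ge s\sqrt{s^2+4\tau}$, we have $(\omega^2)'\ge2s$. So the first integral is at least $\int_c^d(s^2-c^2)\phi\,ds$. By parts, the second equals $\int e'(s)\phi(\max(s,d))\,ds$. Furthermore,
$$\lambda\Delta-\int e'(s)\phi(\max(s,d))\,ds\le\int\omega'(s)\big(\lambda\phi(s)-\phi(d)\big)_+ds=\int_0^\infty\big(\lambda\phi(s)-\phi(d)\big)_+ds .$$
Here we used $\lambda\le1$ on $\{s>d\}$, and then $\omega'(s)+\omega'(-s)=1$. It remains to show that
$$J(d)=\int_c^d(s^2-c^2)\phi(s)\,ds-\int_0^\infty\big(\lambda\phi(s)-\phi(d)\big)_+ds\ \ge0\qquad\text{for }d\ge c .$$

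Write $\lambda=e^{-b^2/2}$ with $b\geq0$. The bound $2\bar\Phi(c)\le e^{-c^2/2}$ gives $b\ge c$. Thus $J(c)=0$ and
$$J'(d)=\phi(d)\Big(d^2-c^2-d\sqrt{(d^2-b^2)_+}\Big).$$
This is non-negative for $c\le d\le b$. For $d>b$ it has the sign of $c^4+d^2(b^2-2c^2)$, which is monotone in $d$. So $J'$ changes sign at most once, from positive to negative. Finally,
$$J(\infty)=c\big(\phi(c)-c\bar\Phi(c)\big)\ge0 .$$
Hence $J\ge0$, which proves (A5).

*Step 3: Averaging.* Average Step 2 over $g^\perp$ and $i$. The averaged deficit is $\bar\Delta=\tau+\gamma/2-\Psi(\tau,0)\ge0$, and $|\tau-\tau_0-\bar\Delta|=\eta$. In particular, $\tau\ge\tau_0-\eta$.

Let $a>\tau$ and $\lambda=2P[\omega_\tau^2>a]\le1$. Since $0<\partial_\tau\omega_\tau^2<2$,
$$E[(\omega_\tau^2-a)_+]\le E[(X_\gamma-a)_+]+\lambda(\tau-\tau_0)_+\le E[(X_\gamma-a)_+]+\lambda\bar\Delta+\eta .$$
Then (A5) gives $\Psi(\tau,a)\le E[(X_\gamma-a)_+]+\eta$.

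Let $a\le\tau$. By (A4),
$$\Psi(\tau,a)\le\Psi(\tau,0)-a+E[(a-\omega_\tau^2)_+]\le1-a+E[(a-X_\gamma)_+]+3\eta=E[(X_\gamma-a)_+]+3\eta .$$

If $\Sigma=I_n$, then $\xi_i=\omega_\tau(g_i)^2$ and $\bar\Delta=0$. The last assertions follow from $\partial_\tau\omega_\tau^2\in(0,2)$. $\square$

#### 1.6. Proof of Theorem 5

Constants $C$ depend only on $\delta$. We may assume that $n$ is large.

*Step 1: Rough bounds.* Set $\tau_1=\frac12(1-\sqrt{1-\delta/2})>0$. By Appendix 2, with probability at least $1-Cn^{-7}$,
$$\mathcal E\text{ occurs},\qquad|V/N-1|\le C\varepsilon_n,\qquad\hat\tau:=T/N=\rho\sqrt{V/N}\in[\tau_1,4]. \tag{A6}$$

*Step 2: Concentration in model (6).* Fix $\tau\in[\tau_1,4]$. The set
$$\mathcal C=\big\{z:\max_i|(\Sigma^{1/2}z)_i|\le6\sqrt{\log n}\big\}$$
is closed and convex, and its complement has probability at most $2n^{-17}$. From $v_i\le\omega(g_i)$ we get $0\le\xi_i\le g_i^2+2\tau$. So on $\mathcal C$ all $\xi_i$ are at most $M=72\log n+8$.

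With $\Lambda$ and $A$ as in Appendix 1.5, differentiation of (6) gives
$$\frac{\partial\xi}{\partial z}=\sqrt\gamma\,\big(\operatorname{diag}(\xi)+A\big)(A+\tau I_n)^{-1}\Lambda\Sigma^{1/2}.$$
The matrix $A$ is symmetric with non-negative entries and row sums $\xi_i$. Hence $\|A\|\le M$ on $\mathcal C$. Also
$$\|(A+\tau I_n)^{-1}\Lambda\Sigma^{1/2}\|^2=\|A(A+\tau I_n)^{-2}\|\le\frac1{4\tau}.$$
Therefore $z\mapsto\frac1n\sum_i(\xi_i-a)_+$ is Lipschitz on $\mathcal C$ with constant $C\log n/\sqrt n$.

Compose this function with the Euclidean projection onto $\mathcal C$. The result is Lipschitz on $\mathbb R^n$ with the same constant. By the Cauchy–Schwarz inequality, its mean differs from $\Psi(\tau,a)$ by at most $Cn^{-8}$. By Gaussian concentration, it is within $C\varepsilon_n$ of its mean with probability at least $1-2n^{-10}$.

Take a union bound over $a\in n^{-1}\mathbb Z\cap[0,M+1]$. Both the empirical average and $\Psi$ are 1-Lipschitz in $a$. For $a\ge M$, the former vanishes on $\mathcal C$ and the latter is at most $Cn^{-8}$. So with probability at least $1-Cn^{-8}$,
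$$\max_i\xi_i\le M\qquad\text{and}\qquad\sup_{a\ge0}\Big|\frac1n\sum_i(\xi_i-a)_+-\Psi(\tau,a)\Big|\le C\varepsilon_n . \tag{A7}$$

*Step 3: Transfer.* Apply Proposition 3 to the set of pairs $(\tau,\xi)$ with $\tau\in[\tau_1,4]$ that violate (A7). Recall that $N\le n/\delta$. We conclude that, with probability at least $1-Cn^{-7}$, both (A6) holds and the pair $(\hat\tau,Y/N)$ satisfies (A7). We work on this event.

Since $Y_i/N=np_iV/N$, we have $\max_inp_i\le2M$. Taking $a=0$ in (A7) gives $|\Psi(\hat\tau,0)-1|\le C\varepsilon_n$. So Proposition 4 applies at $\tau=\hat\tau$ with $\eta\le C\varepsilon_n$. Moreover,
$$|\rho-\hat\tau|\le C\varepsilon_n\qquad\text{and}\qquad\frac1n\sum_i|np_i-Y_i/N|=|1-V/N|\le C\varepsilon_n .$$
Together with (A7), this proves (i) and (ii), and their two-sided versions for diagonal $\Sigma$.

For (iii), use $x^2=2\int_0^\infty(x-a)_+\,da$ for $x\ge0$, and integrate (ii) over $a\in[0,2M]$. This gives
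$$1+\mathcal D\le E[X_\gamma^2]+C\varepsilon_n\log n .$$
In the diagonal case the reverse inequality follows in the same way, because $X_\gamma\le2Z^2+2$ implies $\int_{2M}^\infty E[(X_\gamma-a)_+]\,da\le C/n$.

It remains to compute $E[X_\gamma^2]$. We have $\omega(s)\omega(-s)=\tau$ and $\omega(s)^2+\omega(-s)^2=s^2+2\tau$. By symmetry,
$$E[X_\gamma^2]=\tfrac12E\big[(\gamma Z^2+2\tau_0)^2-2\tau_0^2\big]=1+\gamma+\tfrac34\gamma^2 .$$
This proves the theorem. $\square$

#### 1.7. Proof of Proposition 6

Use the same matrix $S$ for all $\epsilon$. It is positive definite almost surely. Put $e=\mathbf 1/\sqrt n$ and $x^\perp=x-(e'x)e$, so that $\Sigma_\epsilon^{\pm1/2}x=\epsilon^{\pm1/2}(e'x)e+x^\perp$. Then $\hat x$ minimizes
$$\frac12x'Sx-\sum_i\log\big(e'x+\sqrt{n\epsilon}\,x_i^\perp\big).$$
On $\{e'x>0\}$ these convex functions converge locally uniformly to $\frac12x'Sx-n\log(e'x)$. The limit has a unique minimizer $x_0$, a positive multiple of $S^{-1}e$. Hence $\hat x\to x_0$, and
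$$N\rho^2\to\frac{e'S^{-1}e}{e'S^{-2}e}.$$
This limit is $N$ times the squared forecast ratio of the fully invested sample minimum variance portfolio. Its law does not depend on $e$, by orthogonal invariance of $S$. Finally,
$$\sqrt\epsilon\,p_i=\sqrt\epsilon\,\frac{(\Sigma_\epsilon^{-1/2}\hat x)_i\,(\Sigma_\epsilon^{1/2}\hat x)_i}{|\hat x|^2}\ \to\ \frac{(e'x_0)\,x^\perp_{0,i}}{\sqrt n\,|x_0|^2}.$$
Since $x_0^\perp\ne0$ almost surely, $\epsilon\mathcal D$ has a positive limit. $\square$

### 2. Gaussian Inequalities

We use two standard results.

(i) If $h$ is $L$-Lipschitz and $z$ is a standard Gaussian vector, then $P[|h(z)-E[h(z)]|>Lu]\le2e^{-u^2/2}$, see [16, Theorem 5.6].

(ii) For a closed subset $\Theta$ of the unit sphere in $\mathbb R^n$, Gordon's inequalities [17] give
$$E\Big[\min_{x\in\Theta}|Gx|\Big]\ge\sqrt{N-1}-E\Big[\max_{x\in\Theta}z'x\Big],\qquad E[\|G\|]\le\sqrt N+\sqrt n .$$

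Suppose that $\Sigma$ has non-negative entries, and let $\Theta$ be the set of unit vectors in $\bar{\mathcal K}$. Any two vectors of $\bar{\mathcal K}$ have a non-negative inner product, so $-\bar{\mathcal K}$ lies in the polar cone of $\bar{\mathcal K}$. If $\Pi$ is the projection onto $\bar{\mathcal K}$, Moreau's decomposition gives $|\Pi z|^2+|\Pi(-z)|^2\le|z|^2$. This is the argument used for self-dual cones in [18]. Hence
$$E\Big[\max_{x\in\Theta}z'x\Big]\le E[|\Pi z|]\le\sqrt{n/2}.$$

The quantities $\min_\Theta|Gx|$, $\|G\|$ and $\sqrt V$ are 1-Lipschitz functions of standard Gaussian variables, and $\sqrt N\le E[\sqrt V]\le\sqrt m$. Apply (i) with $u=\sqrt{14\log n}$, and let $\delta\le\gamma\le2-\delta$. For large $n$, with probability at least $1-6n^{-7}$, the event $\mathcal E$ occurs, $|V/N-1|\le C\varepsilon_n$, and
$$1-\sqrt{\gamma/2}-C\varepsilon_n\le\rho\le1+\sqrt\gamma+C\varepsilon_n .$$
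This gives (A6). Theorem 5(i) improves the term $\sqrt{\gamma/2}$ in this classical bound to the sharp value $\gamma/2$.
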